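# The Exact Compute–Divergence Trade-off in Constrained Composition of Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained composition seeks a distribution whose largest reverse KL divergence to several pretrained diffusion models is as small as possible. The solution is a weighted product that is expensive to sample, so in practice the scores are averaged and their weights are tuned by dual ascent. We determine how much this shortcut loses and how much of the loss further computation can recover. Let $R$ be the optimal path-wise value, and let $\kappa$ be the Lipschitz constant of the models' disagreement as a function of the sampling noise. For fixed $\kappa$ and large $R$, the best divergence that can be guaranteed with $N\ge\mathrm{poly}(R)$ sampling passes is

$$
(1+o(1))\,\max\Big\{\sqrt R,\ \sqrt{(1+\kappa^2)R}-\kappa\sqrt{\log N}\Big\}^2 ,
$$

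with no dependence on the dimension. Score averaging with dual ascent attains the ratio $1+\kappa^2$. Any constant improvement requires exponentially many score evaluations, and it is NP-hard even when the networks are given explicitly. The rest of the curve is attained by an umbrella sampler in noise space, which we analyze for arbitrary measurable potentials.

## 1 Introduction

Combining pretrained diffusion models is a common way to generate samples that have several properties at once [2, 3]. Khalafi, Hounie, Ding and Ribeiro [1] gave this task an objective: minimize the largest reverse KL divergence to the individual models. They showed that the minimizer is a weighted product whose weights solve a dual problem.

Sampling that product proved too expensive for images. Their large-scale experiments therefore skip the primal step, run the sampler with a weighted average of the scores, and update only the weights. Averaged scores do not sample the product [3], so the duality theory in [1] does not cover this algorithm. Two questions remain. Does score averaging have any guarantee for the constrained problem? Could MCMC, particle methods or retraining do better at an affordable cost?

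We answer both with matching upper and lower bounds. Our contributions fall into three groups.

**(i) Problem Formulation**

- We study composition as an approximation problem with a budget of score evaluations. A single parameter $\kappa$, the sensitivity of the models' disagreement to the noise, determines the optimal worst-case ratio at every budget (Theorem 1).

**(ii) Algorithms**

- Score averaging with dual ascent is a $(1+\kappa^2)$-approximation in any dimension, however small the overlap of the models (Theorem 2).
- An umbrella sampler attains the optimal ratio at every exponential budget (Theorem 4). Its analysis rests on a general result, which needs no smoothness: $e^n$ evaluations remove $n$ nats from the barrier around a good solution (Theorem 3).

**(iii) Lower Bounds**

- No algorithm improves on this curve, even for two DDPMs with arbitrarily small score error (Theorem 5).
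- Unless NP = RP, no polynomial-time algorithm improves on $1+\kappa^2$, even with full access to the networks (Theorem 6).

Related work is discussed in Appendix B.

## 2 Composition of Diffusion Models under a Budget

We state the problem in Section 2.1, rewrite its Lagrangian in Section 2.2, and give the main theorem in Section 2.3.

### 2.1 Composition in distribution space and path space

We are given $m\ge2$ samplers on $\mathbb R^d$ with a common deterministic initial state and a common schedule $\sigma_t>0$:

$$
x_{t+1}=\mu^i_t(x_t)+\sigma_t\xi_t,\qquad \xi_t\sim\mathcal N(0,I),\qquad t=0,\dots,T-1 .
$$

Time runs in the direction of generation, and a Gaussian initialization counts as a first step. This covers DDPM and stochastic DDIM, where $\mu^i_t$ is affine in the score of model $i$. Let $Q^i$ be the law of the path and $q^i$ the law of $x_T$. The point-wise and path-wise *radii* are

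$$
R_{\rm pt}=\inf_p\max_i \mathrm{KL}(p\,\Vert\,q^i)\ \le\ R_{\rm path}=\inf_P\max_i \mathrm{KL}(P\,\Vert\,Q^i).
$$

The first is the value of Problem (UR-C) in [1]. A *query* evaluates one $\mu^i_t$ at an arbitrary point, and a *pass* is $mT$ queries.

The two radii agree for exact scores. To state this, parameterize DDPM by precisions $0=\tau_0<\dots<\tau_T$, with $h_t=\tau_{t+1}-\tau_t$ and a denoiser $D$:

$$
Y_{t+1}=Y_t+h_tD(Y_t,\tau_t)+\sqrt{h_t}\,\xi_t . \tag{1}
$$

For data $X$ and a Brownian motion $B$, the exact denoiser is $\bar D(y,\tau)=\mathbb E[X\mid \tau X+B_\tau=y]$. We call $D$ *$\varepsilon$-accurate* if $\sum_th_t\,\mathbb E|(D-\bar D)(\tau_tX+B_{\tau_t},\tau_t)|^2\le\varepsilon^2$. This is the usual weighted score-matching error.

**Lemma 1 (Point-wise and path-wise radii).** *Let the models be DDPMs with exact denoisers for boundedly supported data, and fix the final precision. As $\max_th_t\to0$, the radii $R_{\rm pt}$ and $R_{\rm path}$ converge to the same limit.*

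See Appendix C.1 for the proof.

### 2.2 KL divergence for averaged scores

For $\lambda$ in the probability simplex, let $Q^\lambda$ be the path law of the sampler with means $\mu^\lambda_t=\sum_i\lambda_i\mu^i_t$. Its path is in bijection with its noise $\xi=(\xi_t)_{t<T}$. We use this bijection to identify $Q^\lambda$ with the standard Gaussian measure $\gamma$ on $\mathbb R^{dT}$. Along the path, define

$$
u^i(\xi)=\Big(\frac{\mu^\lambda_t(x_t)-\mu^i_t(x_t)}{\sigma_t}\Big)_{t<T},\qquad g_\lambda=\Big(\sum_i\lambda_i|u^i|^2\Big)^{1/2},\qquad f_\lambda=\tfrac12g_\lambda^2 .
$$

Thus $\xi+u^i$ is the noise that model $i$ would need to produce the same path, and $g_\lambda$ measures the disagreement between the models. One pass computes all these quantities.

**Lemma 2 (Lagrangian in noise space).** *We have $\log(dQ^\lambda/dQ^i)=\langle\xi,u^i\rangle+\frac12|u^i|^2$. For every path law $P$,*

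$$
\sum_i\lambda_i\mathrm{KL}(P\,\Vert\,Q^i)=\mathrm{KL}(P\,\Vert\,\gamma)+\mathbb E_Pf_\lambda . \tag{2}
$$

*The minimum of (2) is $-\log\mathbb E_\gamma e^{-f_\lambda}\le R_{\rm path}$.*

See Appendix C.2 for the proof. The factor $e^{-f_\lambda}$ is a discrete form of the Feynman–Kac weight in [4].

**Assumption 1 (Sensitivity).** *For every $\lambda$, the function $g_\lambda$ is $\kappa$-Lipschitz in $\xi$.*

Standard Lipschitz conditions imply this assumption with a dimension-free $\kappa$. Suppose each $\mu^i_t$ is $L_t$-Lipschitz and each difference $\mu^i_t-\mu^j_t$ is $\delta_t$-Lipschitz. Then we may take (Appendix C.2)

$$
\kappa^2=\frac12\sum_t\frac{\delta_t^2}{\sigma_t^2}\sum_{s<t}\sigma_s^2\prod_{s<r<t}L_r^2 . \tag{3}
$$

For a uniform Euler scheme with unit time and unit noise, whose drifts are $L$-Lipschitz with $\delta$-Lipschitz differences, this gives $\kappa\le\delta e^L/2$. The assumption places no bound on the size of the disagreement, so the radius can be arbitrarily large.

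### 2.3 The optimal trade-off

Consider algorithms that know $R$, $\kappa$ and the schedule, make at most $N$ passes' worth of adaptive queries in expectation, and output a point with law $p$. Other computation is free. Let $\mathrm{Val}_\kappa(R,N)$ be the infimum, over such algorithms, of the worst-case value of $\max_i\mathrm{KL}(p\,\Vert\,q^i)$. The worst case is over all $d$, all $T$, and all models that satisfy Assumption 1 and $R_{\rm path}\le R$.

**Theorem 1 (Compute–divergence trade-off).** *Fix $m\ge2$ and $\kappa>0$. There is a polynomial $N_0$ such that, if $N=N(R)\ge N_0(R)$ and $(\log N)/R\to s\in[0,\infty)$ as $R\to\infty$, then*

$$
\frac{\mathrm{Val}_\kappa(R,N)}{R}\ \longrightarrow\ \max\Big\{1,\ \sqrt{1+\kappa^2}-\kappa\sqrt s\Big\}^2 .
$$

See Appendix C.10 for the proof. All subexponential budgets above $N_0$ give the same ratio $1+\kappa^2$. The ratio reaches one exactly at

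$$
s_\kappa=\Big(\frac{\sqrt{1+\kappa^2}-1}{\kappa}\Big)^2 .
$$

Our non-asymptotic bounds are stated in terms of

$$
U_\kappa(R,n)=\max\Big\{\sqrt R,\ \sqrt{(1+\kappa^2)R}-\kappa\sqrt n\Big\}^2 .
$$

## 3 Composition with Averaged Scores

We analyze dual ascent with an inexact primal step in Section 3.1, and apply it to score averaging in Section 3.2.

### 3.1 Dual ascent with an inexact primal step

Fix $\varepsilon\in(0,1]$ and a bound $\bar U\ge0$. Put $\rho=\varepsilon/(2(\bar U+\varepsilon))$, and let $\Delta_\rho$ be the part of the simplex where every $\lambda_i\ge\rho/m$. Starting from uniform weights, alternate two steps for $k=1,\dots,H$.

**Primal step:** Using fresh randomness, draw a path with some law $P_{\lambda^k}$, together with a vector $\ell^k\in\mathbb R^m$.

**Dual step:** Set $\lambda^{k+1}=\mathrm{proj}_{\Delta_\rho}(\lambda^k+\eta\,\ell^k)$.

The output is the endpoint of the path from a uniformly random round.

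**Lemma 3 (Inexact primal steps).** *Suppose that for every $\lambda\in\Delta_\rho$:*

- *(a) $\sum_i\lambda_i\mathrm{KL}(P_\lambda\Vert Q^i)\le U$, where $U\le\bar U$;*
- *(b) $\mathbb E\ell_i-\mathrm{KL}(P_\lambda\Vert Q^i)$ does not depend on $i$;*
- *(c) $\mathbb E|\ell|^2\le M^2$.*

*With $H=\lceil8M^2/\varepsilon^2\rceil$ and $\eta=\sqrt{2/H}/M$, the output law satisfies $\max_i\mathrm{KL}(p\Vert q^i)\le U+\varepsilon$.*

See Appendix C.3 for the proof. The weights need not converge, and the primal step need not minimize the Lagrangian.

### 3.2 Skipping the primal minimization

Take $P_\lambda=Q^\lambda$ and $\ell_i=\frac12|u^i|^2$, so that each round is one pass with averaged scores. This is the dual-only algorithm of [1] with three changes: it uses the path-wise divergence, keeps the weights away from zero, and returns a random iterate.

**Theorem 2 (Score averaging).** *Let Assumption 1 hold and let $R\ge R_{\rm path}$ be known. With $\mathrm{poly}(m,R,\kappa,1/\varepsilon)$ passes, the dual-only algorithm achieves*

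$$
\max_i\mathrm{KL}(p\,\Vert\,q^i)\le(1+\kappa^2)R_{\rm path}+\varepsilon .
$$

See Appendix C.4 for the proof. The averaged sampler may be far from the optimal product in total variation. The theorem says that it is still a constant-factor solution of the problem that defines that product.

## 4 Composition with a Larger Budget

We give a primal step for arbitrary potentials in Section 4.1, and apply it to composition in Section 4.2.

### 4.1 Umbrella sampling in noise space

Let $f\ge0$ be a finite Borel function on a Euclidean space with standard Gaussian measure $\gamma$. Given $n\ge0$, the *umbrella sampler* tries the levels $V=0,1,2,\dots$ in turn.

1. Put $\Gamma=V+10$, $\theta=\Gamma^{-3}$ and $\omega=\exp\big((V-f)_+\big)$. Draw a fresh $\xi\sim\gamma$.
2. Repeat $\lceil\Gamma^{20}e^n\rceil$ times. With probability $1/2$, do nothing. Otherwise propose $\xi'=\xi\cos\theta+\zeta\sin\theta$ with $\zeta\sim\gamma$, and accept with probability $\min\{1,\omega(\xi')/\omega(\xi)\}$.
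3. If $f(\xi)\le V$, output $\xi$. Otherwise go to the next level.

For a set $S$, write $S^r=\{x:\mathrm{dist}(x,S)\le r\}$.

**Theorem 3 (Barrier crossing).** *Let $S$ be a Borel set with $\gamma(S)\ge e^{-c^2/2}$, where $c\ge0$. Suppose $f\le F(r)$ on $S^r$ for all $r\ge0$, where $F$ takes values in $[0,\infty]$. Suppose that*

$$
V^\star=3+\max\Big\{F(0)+\tfrac{c^2}2,\ \sup_{0\le r\le c-\sqrt{2n}}\Big[F(r)+\tfrac{(c-r)^2}2\Big]-n\Big\}
$$

*is finite, with an empty supremum omitted. Then the umbrella sampler makes $O((V^\star+10)^{21}e^n)$ evaluations of $f$ in expectation, and its output law $P$ satisfies*

$$
\mathrm{KL}(P\,\Vert\,\gamma)+\mathbb E_Pf\le V^\star+3+\log(V^\star+3).
$$

See Appendix C.5 for the proof. The first term in the maximum bounds the value of the solution $\gamma(\cdot\mid S)$. The second is the barrier around $S$, lowered by $n$. The sampler does not know $S$, $c$ or $F$.

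The chain is not required to mix. Its density never exceeds $\omega$, which certifies any output. Gaussian isoperimetry then forces it to find a point with $f\le V$ once $V\ge V^\star$.

### 4.2 Product composition of diffusion models

Use the umbrella sampler with $f=f_\lambda$ as the primal step, and take $\ell_i=\log(dQ^\lambda/dQ^i)$ at its output.

**Theorem 4 (Larger budgets).** *Let Assumption 1 hold, let $R\ge R_{\rm path}$ be known, and let $n\ge0$. Put $U_1=U_\kappa(R+1+\log(R+1),\,n)$. With $e^n\,\mathrm{poly}(m,R,\kappa)$ passes in expectation, the primal-dual algorithm achieves*

$$
\max_i\mathrm{KL}(p\,\Vert\,q^i)\le U_1+\log(U_1+6)+7 .
$$

See Appendix C.6 for the proof.

**Remark 1 (Importance resampling).** Selecting one of $N$ independent averaged paths has a strictly worse exponent for the path-wise problem. Take $x_1=\xi_0$ and $x_2=\pm(G-\kappa x_1)_++\xi_1$, with $G^2=2(1+\kappa^2)R$. Put $c=\kappa G/(1+\kappa^2)$. Shifting $\xi_0$ by $c$ shows that $R_{\rm path}\le R+\kappa^2/2$.

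After selection, the law of $x_1$ has divergence $z^2/2\le\log N$ from $\mathcal N(0,1)$, so its mean is at most $z$. By (2), the value is at least $\frac12z^2+\frac12(G-\kappa z)_+^2$. For $z\le c$ this equals $R+\frac12(1+\kappa^2)(c-z)^2$. Selection thus needs $s\ge\kappa^2/(1+\kappa^2)$ to reach ratio one. At $\kappa=1$ this is $0.5$, while $s_\kappa\approx0.17$.

## 5 Lower Bounds for Composition

We first restrict the number of queries, and then the running time. Throughout, $C$ and $C_0$ denote absolute constants.

**Theorem 5 (Query lower bound).** *Let $\kappa>0$, $R\ge1$, $n\ge0$ and $\varepsilon\in(0,1)$, and suppose $U=U_\kappa(R,n)>R$. There is a family of pairs of DDPMs on a common schedule, with dimension and number of steps at most $\mathrm{poly}(R,\kappa,1/\varepsilon)$, such that:*

- *every pair has $\varepsilon$-accurate denoisers, satisfies Assumption 1, and has $R_{\rm path}\le R+\log(R+1)+C$;*
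- *any algorithm that makes at most $e^n/(8(U+1)^2)-1$ queries in expectation on every pair has $\max_i\mathrm{KL}(p\Vert q^i)\ge U-4$ on some pair.*

See Appendix C.8 for the proof. Queries spent on training a new network count like any others, so the bound also covers finetuning and distillation from score evaluations.

**Theorem 6 (Hardness).** *Fix rational $\kappa>0$ and $\varepsilon\in(0,1)$. An input consists of a number $R$, in unary, and descriptions of two DDPMs whose denoisers are computable in polynomial time. The denoisers are promised to be $\varepsilon$-accurate and to satisfy Assumption 1 and $R_{\rm path}\le R$. Unless NP = RP, no randomized polynomial-time algorithm samples a law $p$ with $\max_i\mathrm{KL}(p\Vert q^i)\le(1+\kappa^2-\varepsilon)R$ on all such inputs.*

See Appendix C.9 for the proof. Real numbers are read to polynomially many bits.

## 6 Conclusion

We have determined the worst-case cost of constrained composition for models of sensitivity $\kappa$. Score averaging with dual ascent attains the best ratio available to any efficient algorithm. Beyond that point, the square root of the divergence falls by $\kappa\sqrt{\log N}$ until it reaches the optimum, and an umbrella sampler attains this rate.

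## References

[1] S. Khalafi, I. Hounie, D. Ding, A. Ribeiro. Composition and alignment of diffusion models using constrained learning. NeurIPS, 2025. arXiv:2508.19104.

[2] N. Liu, S. Li, Y. Du, A. Torralba, J. Tenenbaum. Compositional visual generation with composable diffusion models. ECCV, 2022.

[3] Y. Du et al. Reduce, reuse, recycle: Compositional generation with energy-based diffusion models and MCMC. ICML, 2023.

[4] M. Skreta et al. Feynman–Kac correctors in diffusion: Annealing, guidance, and product of experts. ICML, 2025.

[5] S. Kim, S. Ahn, M. Chertkov. Selecting stable sampling dynamics for compositional diffusion. arXiv:2611.29764.

[6] H. Liu, J. T. Ye, J. Blanchet, N. Si. ScoreFusion: Fusing score-based generative models via Kullback–Leibler barycenters. arXiv:2406.19619.

[7] D. Soiffer, C. Squires, Y. Guan, J. Hartford, P. Ravikumar. Catastrophic compositional generation. arXiv:2606.23920.

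[8] R. Vence-Nogueira. The dimension-free query complexity of exact Gaussian tilting. arXiv:2612.35381.

[9] G. Torrie, J. Valleau. Nonphysical sampling distributions in Monte Carlo free-energy estimation: Umbrella sampling. J. Comput. Phys., 1977.

[10] S. Cotter, G. Roberts, A. Stuart, D. White. MCMC methods for functions. Statist. Sci., 2013.

[11] C. Andrieu, A. Lee, S. Power, A. Wang. Explicit convergence bounds for Metropolis Markov chains. Ann. Appl. Probab., 2024.

[12] S. Gupta, A. Jalal, A. Parulekar, E. Price, Z. Xun. Diffusion posterior sampling is computationally intractable. ICML, 2024.

[13] A. Moitra, A. Risteski, D. Rohatgi. The tractability landscape of diffusion alignment. arXiv:2605.11361.

[14] Z. Xun, E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857.

[15] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

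[16] M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

[17] M. Talagrand. Transportation cost for Gaussian and other product measures. Geom. Funct. Anal., 1996.

[18] T. Tkocz. An upper bound for spherical caps. Amer. Math. Monthly, 2012.

[19] C. Léonard. Girsanov theory under a finite entropy condition. Séminaire de Probabilités XLIV, 2012.

[20] V. Guruswami, M. Sudan. List decoding algorithms for certain concatenated codes. STOC, 2000.

# Supplementary Materials

## A Limitations

The trade-off is a worst-case statement, and $\kappa$ can be large for models with well-separated modes. Theorem 3 still applies to such models, since it only needs a growth bound around one good set.

Our benchmark is $R_{\rm path}$, which can exceed $R_{\rm pt}$ for inexact scores or coarse schedules. We require $\sigma_t>0$, which excludes deterministic DDIM. The lower bounds use denoisers of arbitrarily small error, not exact ones. Polynomial factors are not optimized, and we report no experiments.

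## B Related Work

**Composition of diffusion models.** The objective and the dual-only algorithm come from [1]. KL barycenters of diffusion models are studied in [6], and failures of composition with learned scores in [7]. MCMC [3] and Feynman–Kac particle methods [4] correct the bias of combined scores given enough computation, and [5] bounds the instantaneous particle weights. To our knowledge, no approximation ratio or budget-dependent optimum was known for the constrained problem.

**Sampling from Gaussian tilts.** The closest technical work is by Vence-Nogueira [8], who proves that sampling an $L$-log-Lipschitz tilt of a Gaussian takes $\Theta(Le^{L^2/8})$ queries. Two ideas that we use appear there: running a chain on a mixture of a Gaussian and its tilt with a guessed offset, and hiding a spherical cap behind a radial cutoff.

That result does not describe what is achievable with fewer queries, which is our main regime. Also, $f_\lambda$ need not be Lipschitz. Truncating it near $R$ gives $L\approx\kappa\sqrt{2R}$ and the exponent $\kappa^2R/4$, which exceeds the optimal $s_\kappa R$. Theorem 3 treats all budgets and all growth profiles. Its sampler combines umbrella weights [9] with pCN proposals [10]; see [11] for isoperimetric analyses of pCN.

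**Lower bounds for diffusion models.** Posterior sampling and reward alignment are hard in general [12, 13], and sampling a single model has polynomial query lower bounds [14]. Theorems 5 and 6 concern the value of the composition objective and identify its exact approximation threshold.

## C Proofs

Let $\Phi$ be the standard normal distribution function. We use the following known facts.

- **Variational formula.** $\mathrm{KL}(P\Vert Q)\ge\mathbb E_P\phi-\log\mathbb E_Qe^\phi$ for $\phi$ bounded above, with equality at $P\propto e^\phi Q$.
- **Transport** [17]. $W_2(P,\gamma)^2\le2\,\mathrm{KL}(P\Vert\gamma)$.
- **Isoperimetry** [16]. If $\gamma(E)\ge\Phi(z)$, the open $r$-neighborhood of $E$ has measure at least $\Phi(z+r)$.
- **Concentration** [16]. $\mathrm{Var}_\gamma\phi\le\mathbb E_\gamma|\nabla\phi|^2$. If $\phi$ is $L$-Lipschitz, then $\gamma(\phi>\mathbb E\phi+Lr)\le e^{-r^2/2}$.
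- **Caps** [18]. For $v$ uniform on the unit sphere of $\mathbb R^d$, $|x|\le1$ and $r\ge0$, we have $\mathbb P(v\cdot x>r)\le e^{-dr^2/2}$.

### C.1 Proof of Lemma 1

Let $\bar Q^i$ be the law of $(\tau X^i+B_\tau)_{\tau\le\tau_T}$ and $\bar q^i$ its endpoint law. Let $\bar R$ be the point-wise radius of the $\bar q^i$. The process $\bar Q^i$ has drift $\bar D^i$, which is bounded and continuous. Given its endpoint, it is a Brownian bridge.

Take $p$ with finite divergence to every $\bar q^i$, and let $P$ be the mixture of Brownian bridges with endpoint law $p$. Then $\mathrm{KL}(P\Vert\bar Q^i)=\mathrm{KL}(p\Vert\bar q^i)$. By Girsanov's theorem under finite entropy [19], $P$ has a square-integrable drift $b$. Its divergence to the process with any bounded adapted drift $D$ is $\frac12\mathbb E_P\int|b-D|^2d\tau$.

Apply this with $\bar D^i$ frozen at the grid points, a process whose law on the grid is $Q^i$. Bounded convergence and data processing give $\limsup R_{\rm path}\le\bar R$.

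The same formula with $P=\bar Q^i$ shows that $q^i\to\bar q^i$ in total variation. Near-minimizers for $R_{\rm pt}$ have bounded divergence to $q^1$, so they are tight. Joint lower semicontinuity of KL gives $\liminf R_{\rm pt}\ge\bar R$. ∎

### C.2 Proof of Lemma 2 and Equation (3)

The ratio of the Gaussian transition densities gives

$$
\log\frac{dQ^\lambda}{dQ^i}=\tfrac12|\xi+u^i|^2-\tfrac12|\xi|^2 .
$$

Since $\sum_i\lambda_iu^i=0$, the $\lambda$-average of these log-ratios is $f_\lambda$. This proves (2). The variational formula gives the minimum, which is at most $R_{\rm path}$ because an average is at most a maximum.

For (3), write $g_\lambda^2=\sum_{i<j}\lambda_i\lambda_j|u^i-u^j|^2$ and note that $\sum_{i<j}\lambda_i\lambda_j\le\frac12$. Changing the noise by $\Delta\xi$ changes $x_t$ by at most $\sum_{s<t}\sigma_s|\Delta\xi_s|\prod_{s<r<t}L_r$. It changes $u^i_t-u^j_t$ by at most $\delta_t/\sigma_t$ times that amount. The triangle and Cauchy–Schwarz inequalities give (3). ∎

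### C.3 Proof of Lemma 3

Fix $i$ and put $\lambda^\circ=(1-\rho)e_i+\rho\mathbf 1/m\in\Delta_\rho$. The regret bound for projected ascent [15] gives

$$
\frac1H\,\mathbb E\sum_k\langle\lambda^\circ-\lambda^k,\ell^k\rangle\le\frac1{\eta H}+\frac{\eta M^2}2\le\frac\varepsilon2 .
$$

The coordinates of $\lambda^\circ-\lambda^k$ sum to zero. By (b), conditioning on $\lambda^k$ therefore lets us replace $\ell^k$ by the vector of divergences of $P_{\lambda^k}$. By (a) and nonnegativity of KL,

$$
\frac{1-\rho}H\sum_k\mathbb E\,\mathrm{KL}(P_{\lambda^k}\Vert Q^i)\le U+\frac\varepsilon2\le(1-\rho)(U+\varepsilon).
$$

The output path has law $\frac1H\sum_k\mathbb EP_{\lambda^k}$. Convexity of KL and data processing finish the proof. ∎

### C.4 Proof of Theorem 2

Let $P\propto e^{-f_\lambda}\gamma$. Couple $P$ and $\gamma$ optimally, and use the transport inequality and Cauchy–Schwarz:

$$
\|g_\lambda\|_{L^2(\gamma)}\le\|g_\lambda\|_{L^2(P)}+\kappa\sqrt{2\,\mathrm{KL}(P\Vert\gamma)}\le\sqrt{2(1+\kappa^2)\big(\mathbb E_Pf_\lambda+\mathrm{KL}(P\Vert\gamma)\big)} .
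$$

By Lemma 2, $\mathbb E_\gamma f_\lambda\le U:=(1+\kappa^2)R_{\rm path}$. This is condition (a) of Lemma 3, with $\bar U=(1+\kappa^2)R$.

Each $u^i_t$ depends only on earlier noise, so $\mathbb E\langle\xi,u^i\rangle=0$. Hence $\mathbb E\ell_i=\mathrm{KL}(Q^\lambda\Vert Q^i)$, which is (b).

Finally, $|\ell|\le(m/\rho)f_\lambda$ and $|\nabla f_\lambda|^2\le2\kappa^2f_\lambda$. The variance bound gives (c) with $M^2=(m/\rho)^2(\bar U^2+2\kappa^2\bar U)$. ∎

### C.5 Proof of Theorem 3

**Step 1: The density of the chain.** Fix a level $V$ and let $N=\lceil\Gamma^{20}e^n\rceil$. The transition operator $\mathsf K$ is reversible for the finite measure $\nu=\omega\gamma$. By laziness, its spectrum on $L^2(\nu)$ lies in $[0,1]$.

The initial density relative to $\nu$ is $\psi_0=1/\omega\le1$, and $\|\psi_0\|^2_{L^2(\nu)}\le1$. The final law is $\psi\omega\gamma$, where $\psi=\mathsf K^N\psi_0$ takes values in $[0,1]$.

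Let $\xi\sim\gamma$ and $\xi'=\xi\cos\theta+\zeta\sin\theta$. Since $x^{2N}(1-x)\le1/(2eN)$ on $[0,1]$,

$$
\mathbb E\big[\min\{\omega(\xi),\omega(\xi')\}\,(\psi(\xi)-\psi(\xi'))^2\big]=4\langle\psi,(I-\mathsf K)\psi\rangle_\nu\le\frac1N . \tag{4}
$$

In Steps 2–4 we assume $V\ge V^\star$ and show that $\mathbb E_\gamma\psi\le\frac12$. Note that $c+3\le\Gamma$. The definition of $V^\star$ gives

$$
\log\omega\ge\tfrac12(c-r)_+^2-n\quad\text{on }S^r,\ \text{for all }r\ge0. \tag{5}
$$

**Step 2: Local variation.** Define $v(x)^2=\mathbb E[(\psi(\xi')-\psi(x))^2\mid\xi=x]$.

If $|x-y|\le\theta$, the likelihood ratio of the proposal from $x$ to the proposal from $y$ has second moment $\exp(|x-y|^2\cot^2\theta)\le e$. Compare both $\psi(x)$ and $\psi(y)$ with $\mathbb E[\psi(\xi')\mid\xi=x]$. Cauchy–Schwarz gives

$$
|\psi(x)-\psi(y)|\le v(x)+\sqrt e\,v(y). \tag{6}
$$

Next let $\phi$ be smooth and 1-Lipschitz, and put $\xi_\alpha=\xi\cos\alpha+\zeta\sin\alpha$. Then

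$$
\phi(\xi')-\phi(\xi)=\int_0^\theta\langle\nabla\phi(\xi_\alpha),\dot\xi_\alpha\rangle\,d\alpha ,
$$

and $\xi_\alpha,\dot\xi_\alpha$ are independent standard Gaussians. Jensen's inequality gives $\mathbb Ee^{z(\phi(\xi')-\phi(\xi))}\le e^{z^2\theta^2/2}$ for all $z$. This is the Maurey–Pisier argument. By approximation it applies to $\phi=\mathrm{dist}(\cdot,S)$. So a proposal increases the distance to $S$ by more than $1/\Gamma$ with probability at most $e^{-\Gamma^4/2}$.

On $S^{r+1/\Gamma}$, (5) gives $\log\omega\ge\frac12(c-r)_+^2-n-1$. Together with (4), this yields

$$
\int_{S^r}v^2\,d\gamma\le e\,\Gamma^{-20}e^{-(c-r)_+^2/2}+e^{-\Gamma^4/2}.
$$

Put $\epsilon=\Gamma^{-4}/15$ and $\mathcal B=\{v>\epsilon\}$. By Markov's inequality, $\Gamma\ge10$ and $c\le\Gamma$,

$$
\gamma(\mathcal B\cap S^r)\le\Gamma^{-5}e^{-6}e^{-(c-r)_+^2/2}. \tag{7}
$$

**Step 3: The density is small on half of $S$.** We have $\int\psi\omega\,d\gamma=1$, and $\omega\ge e^{3+c^2/2}$ on $S$. Therefore $\int_S\psi\,d\gamma\le\gamma(S)/20$. The set $S_0=S\cap\{\psi\le1/10\}$ thus satisfies

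$$
\gamma(S_0)\ge\tfrac12e^{-c^2/2}\ge\Phi(-c).
$$

**Step 4: Smallness spreads.** Let $J=\lceil(c+2)/\theta\rceil$, so that $J+1\le\Gamma^4$ and $J\theta\le c+3$. Put $E_0=S_0\setminus\mathcal B$. For $1\le j\le J$, let $E_j$ be the open $\theta$-neighborhood of $E_{j-1}$ with $\mathcal B$ removed. Then $E_j\subset S^{j\theta}$. By (6), $\psi\le\frac1{10}+3j\epsilon\le\frac3{10}$ on $E_j$.

We claim that

$$
\gamma(E_j)\ge\Phi(z_j),\qquad z_j=-c+j\theta-(j+1)\Gamma^{-5}.
$$

Before $\mathcal B$ is removed, the $j$-th set has measure at least $\Phi(z_j+\Gamma^{-5})$. For $j=0$ this is Step 3. For $j\ge1$ it follows from induction and isoperimetry.

The interval $[z_j,z_j+\Gamma^{-5}]$ lies in $[j\theta-c-1/\Gamma,\ j\theta-c]$. There the normal density is at least $e^{-6}e^{-(c-j\theta)_+^2/2}$. By (7), removing $\mathcal B$ therefore costs at most $\Phi(z_j+\Gamma^{-5})-\Phi(z_j)$. This proves the claim.

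Since $z_J\ge1$, we obtain $\mathbb E_\gamma\psi\le\frac3{10}+1-\Phi(1)<\frac12$. On $\{f>V\}$ we have $\omega=1$, so level $V$ fails with probability at most $\frac12$.

**Step 5: The output.** Let $K$ be the level at which the sampler stops. By Step 4, $K$ is stochastically at most $\lceil V^\star\rceil$ plus a geometric variable of mean one. This gives the bound on the expected cost, together with $\mathbb EK\le V^\star+2$ and $\mathbb EK^2=O((V^\star)^2)$.

By Step 1, for every level $k$,

$$
\mathbb P(K=k,\ \xi\in dx)\le e^{k-f(x)}\mathbf 1\{f(x)\le k\}\,\gamma(dx). \tag{8}
$$

Put $p_k=\mathbb P(K=k)$. The law of the output given $K=k$ has objective at most $k+\log(1/p_k)$. By convexity,

$$
\mathrm{KL}(P\Vert\gamma)+\mathbb E_Pf\le\mathbb EK+\sum_kp_k\log\frac1{p_k}\le\mathbb EK+1+\log(1+\mathbb EK).
$$

The last step uses the fact that the geometric law maximizes entropy for a given mean. ∎

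### C.6 Proof of Theorem 4

Fix $\lambda$, write $f=f_\lambda$, and put $R_1=R+1+\log(R+1)$. By Lemma 2,

$$
\int_0^\infty e^{-y}\gamma(f\le y)\,dy=\mathbb E_\gamma e^{-f}\ge e^{-R}.
$$

The range $y>R+1$ contributes at most $e^{-R-1}$. Hence some $y\le R+1$ satisfies $e^{-y}\gamma(f\le y)\ge e^{-R_1}$. Let $S=\{f\le y\}$, $a=\sqrt{2y}$ and $c=\sqrt{-2\log\gamma(S)}$. Then $a^2+c^2\le2R_1$, and Assumption 1 allows $F(r)=\frac12(a+\kappa r)^2$.

The function $F(r)+\frac12(c-r)^2-n$ is convex, so its maximum on $[0,c-\sqrt{2n}]$ is at an endpoint. At $r=0$ it is at most $R_1$. At the other endpoint, Cauchy–Schwarz gives

$$
\tfrac12\big(a+\kappa c-\kappa\sqrt{2n}\big)^2\le\big(\sqrt{(1+\kappa^2)R_1}-\kappa\sqrt n\big)^2 ,
$$

where both expressions being squared are nonnegative. Thus $V^\star\le U_1+3$. Theorem 3 and (2) give condition (a) of Lemma 3 with $U=\bar U=U_1+6+\log(U_1+6)$.

For (c), put $Z=\max_i(\ell_i)_-$. Since $\mathbb E_\gamma e^{-\ell_i}=1$, we have $\gamma(Z>z)\le me^{-z}$. By (8), for $z\ge0$,

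$$
\mathbb P(Z>2K+z)\le\sum_{k\ge0}e^k\,me^{-2k-z}\le2me^{-z}.
$$

Also $\sum_i\lambda_i\ell_i=f\le K$, so $|\ell|\le(m/\rho)(K+2Z)$. Hence (c) holds with $M=\mathrm{poly}(m,U_1)$.

Condition (b) holds because $\mathbb E\ell_i=\mathrm{KL}(P_\lambda\Vert Q^i)-\mathrm{KL}(P_\lambda\Vert Q^\lambda)$. Apply Lemma 3 with $\varepsilon=1$. ∎

### C.7 Encoding a function in two diffusion models

Both lower bounds use the following construction.

**Lemma 4 (Encoding).** *Let $\kappa,G>0$, $\varepsilon\in(0,1)$ and $d\ge2G^2$. There is a schedule with $T\le\mathrm{poly}(d,\kappa,1/\varepsilon)$ such that every $\kappa$-Lipschitz $g:\mathbb R^d\to[0,G]$ defines two DDPMs $Q^\pm$ on $\mathbb R^{d+1}$ with the following properties. Their outputs, linearly rescaled, are written $(w,z)\in\mathbb R^d\times\mathbb R$.*

- *(a) A query is answered by one evaluation of $g$. Assumption 1 holds, and the denoisers are $\varepsilon$-accurate.*
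- *(b) Every law $p$ satisfies $\max_\pm\mathrm{KL}(p\Vert q^\pm)\ge\frac12G^2\,p(g(w)=G)-3$.*
- *(c) Let $c\ge0$, $0\le a\le G$ and $d\ge C_0(c+1)^2$. If, for some unit vector $v$, we have $g\le a$ on $\{v\cdot w\ge c,\ |w|^2\le d+(c+1)^2\}$, then $R_{\rm path}\le\frac12(a^2+c^2)+\log(1+c)+C_0$.*

*Proof.* The first $d$ coordinates will live on a large scale, so they are settled before the last coordinate is generated.

**Construction.** Choose an inverse-polynomial $h\le\min\{1/100,1/d\}$ with

$$
2\kappa(G+1)\sqrt{dh}\le1,\qquad \kappa^2(2d+1)h+2G^2h^2\le\varepsilon^2 .
$$

Put $\Lambda=1/h$, $\tau_1=h^3$ and $\tau_{t+1}=(1+h)\tau_t$, and stop at the first $\tau_T\ge1/h$. Then $T\le h^{-2}$. Let $s_t^2=1/(1+\Lambda^2\tau_t)$. Each $h_ts_t^2$ is at most $h^3$, so $\sum_th_ts_t^2\le h$.

For a state $(Y',Y'')\in\mathbb R^d\times\mathbb R$ at step $t$, set $w=\Lambda s_t^2Y'$ and $z=Y''/(1+\tau_t)$. Define

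$$
D^\pm=\Big(\Lambda w,\ z\pm\frac{g(w)}{1+\tau_{t+1}}\Big).
$$

With noise $(\xi_t,\zeta_t)\in\mathbb R^d\times\mathbb R$ and initial state zero, (1) becomes

$$
w_{t+1}=w_t+\alpha_t\xi_t,\qquad z_{t+1}=z_t\pm\beta_t^2g(w_t)+\beta_t\zeta_t ,
$$

where $\alpha_t=\Lambda\sqrt{h_t}\,s_{t+1}^2$ and $\beta_t=\sqrt{h_t}/(1+\tau_{t+1})$.

Compare $\alpha_t^2$ with $s_t^2-s_{t+1}^2$, and $\beta_t^2$ with $(1+\tau_t)^{-1}-(1+\tau_{t+1})^{-1}$. In each case the ratio lies in $[1/(1+h),1]$. Telescoping shows that $\sum_{j\ge t}\alpha_j^2\le s_t^2$, and that $A=\sum_t\alpha_t^2$ and $A'=\sum_t\beta_t^2$ both lie in $[1-2h,1]$.

The variable $W=(\sum_t\beta_t^2|w_t-w_T|^2)^{1/2}$ is $\sqrt h$-Lipschitz in the noise, and $\mathbb EW^2\le dh$. Hence

$$
\mathbb P(W>2\sqrt{dh})\le e^{-d/2}. \tag{9}
$$

**Part (a).** We have $g_\lambda^2=4\lambda_+\lambda_-\sum_t\beta_t^2g(w_t)^2$, and each $w_t$ is 1-Lipschitz in the noise. So $g_\lambda$ is $\kappa$-Lipschitz.

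For accuracy, take the data $(\Lambda x,\ \pm g(x)+x')$ with $(x,x')$ standard Gaussian, observed at precision $\tau=\tau_t$. Given $Y'$, the vector $x$ has law $\mathcal N(w,s_t^2I)$. Given $x$, the scalar $Y''$ has law $\mathcal N(\pm\tau g(x),\tau(1+\tau))$.

The $x$-gradient of this last log-likelihood has second moment at most $\kappa^2\tau$. By Gaussian integration by parts, $\mathbb E[x\mid Y',Y'']-w$ equals $s_t^2$ times the conditional mean of that gradient. The first block of $D^\pm$ therefore has mean squared error at most $\Lambda^2s_t^4\kappa^2\tau\le\kappa^2s_t^2$.

The exact denoiser for the last coordinate is $z\pm\mathbb E[g(x)\mid Y',Y'']/(1+\tau)$. Its mean squared distance from ours is at most $2\kappa^2ds_t^2+2G^2h^2/(1+\tau_{t+1})^2$. Summing both errors with weights $h_t$ gives at most $\varepsilon^2$.

**Part (b).** Let $\phi_\pm(w,z)$ be $\mathbf 1\{g(w)=G\}$ times the number $\frac12G^2\mp Gz$ clipped to $[0,G^2]$. Then $\phi_++\phi_-=G^2\mathbf 1\{g(w)=G\}$.

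Under $Q^\pm$, given the $w$-path, $\pm z_T$ is normal with variance $A'$ and mean $\sum_t\beta_t^2g(w_t)$. If $g(w_T)=G$, this mean is at least $A'G-\kappa W$. If also $W\le2\sqrt{dh}$, then

$$
\mathbb E\big[e^{G^2/2\mp Gz_T}\mid w_0,\dots,w_T\big]\le e^{(1-A')G^2/2+\kappa GW}\le e^2 .
$$

With (9), this gives $\mathbb E_{q^\pm}e^{\phi_\pm}\le1+e^2+e^{G^2-d/2}\le e^3$. Apply the variational formula to $\phi_+$ and $\phi_-$ and average.

**Part (c).** Let $w_T^\perp$ be the component of $w_T$ orthogonal to $v$. Define

$$
\mathcal E=\{v\cdot w_T\in[c,c+1],\ |w_T^\perp|^2\le d,\ W\le2\sqrt{dh}\}.
$$

Since $w_T\sim\mathcal N(0,AI)$ and $hc^2\le1$, the first condition has probability at least $e^{-c^2/2}/(C(1+c))$. The second is independent of it and has probability at least $\frac12$. For $C_0$ large, (9) shows that imposing the third loses at most half of the remaining probability.

Let $P$ be the equal-weight averaged sampler conditioned on $\mathcal E$. On $\mathcal E$ we have $g(w_T)\le a$, so

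$$
\sum_t\beta_t^2g(w_t)^2\le(a+\kappa W)^2\le a^2+3 .
$$

Under $P$, the $\zeta_t$ remain centered and independent of the $w$-path. By Lemma 2, both divergences $\mathrm{KL}(P\Vert Q^\pm)$ are at most $-\log\gamma(\mathcal E)+\frac12(a^2+3)$. ∎

### C.8 Proof of Theorem 5

Put

$$
a=\sqrt{\frac{2R}{1+\kappa^2}},\qquad c=\kappa a,\qquad b=\sqrt{2n},\qquad G=a+\kappa(c-b).
$$

Then $a^2+c^2=2R$ and $G=\sqrt{2U}$. Since $U>R$, we have $G>a$ and thus $b<c$.

Let $d=\lceil2G^2+C_0(c+1)^4\rceil$, with $C_0\ge1$. Let $\Pi$ be the projection onto the ball of squared radius $d+(c+1)^2$. For each unit vector $v$, apply Lemma 4 to

$$
g_v(w)=\big(G-\kappa(v\cdot\Pi w-b)_+\big)_+ .
$$

Parts (a) and (c) give the first assertion.

For $v$ uniform on the sphere and any fixed $w$, the cap bound gives

$$
\mathbb P(g_v(w)\ne G)\le\exp\Big(-\frac{nd}{d+(c+1)^2}\Big)\le e^{-n+1/2}\le2e^{-n}.
$$

Let $N$ be the bound on the expected number of queries, and put $\delta=1/(2(U+1))$. Run the algorithm on the constant function $G$, stopping it if it attempts more than $N/\delta$ queries. Its query points and its output are independent of $v$. With the same random bits, the run on $g_v$ agrees with this run as long as $g_v=G$ at every point evaluated.

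By Markov's inequality and a union bound, the output on $g_v$ has $g_v(w)\ne G$ with probability at most

$$
\delta+(N/\delta+1)\,2e^{-n}\le2\delta ,
$$

averaged over $v$. Some $v$ satisfies this bound. For that $v$, Lemma 4(b) gives $\max_\pm\mathrm{KL}(p\Vert q^\pm)\ge(1-2\delta)U-3\ge U-4$. ∎

### C.9 Proof of Theorem 6

We use the following form of list decoding [20]. For every constant $\delta_0>0$ there are codes $\{0,1\}^k\to\{\pm1\}^d$, with $k\le d\le\mathrm{poly}(k)$, that can be encoded in polynomial time. Given a word in $\{\pm1\}^d$, all messages whose codewords have inner product at least $\delta_0d$ with it can be listed in polynomial time.

Such codes also decode real vectors. Suppose $|x|^2\le4d$ and a codeword $y$ satisfies $y\cdot x\ge\delta_1d$. Clipping the coordinates of $x$ to $[-L,L]$, with $L=8/\delta_1$, changes this inner product by at most $|x|^2/L\le\delta_1d/2$. Each clipped coordinate equals $\frac12\int_{-L}^L\mathrm{sign}(x_j-r)\,dr$. So one of the at most $d+1$ patterns $(\mathrm{sign}(x_j-r))_j$ has inner product at least $\delta_1^2d/16$ with $y$. Decoding every pattern with $\delta_0=\delta_1^2/16$ finds all such $y$.

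Choose $\delta\in(0,1)$ with $(1-\delta)^2(1+\kappa^2)>1+\kappa^2-\varepsilon$. Put

$$
c=c_1\sqrt d,\qquad a=c/\kappa,\qquad b=\delta c,\qquad G=a+\kappa(c-b).
$$

Here the constant $c_1>0$ is small enough that $d\ge2G^2+C_0(c+1)^2$ for large $d$. Use the code with $\delta_1=\delta c_1/2$.

Given a Boolean formula in $k$ variables, let $\mathcal V$ be the set of codewords of its satisfying assignments, divided by $\sqrt d$. With $\Pi$ as in Appendix C.8, define

$$
g(w)=\Big(G-\kappa\max_{v\in\mathcal V}(v\cdot\Pi w-b)_+\Big)_+ ,
$$

where an empty maximum is zero. This function is $\kappa$-Lipschitz. It is computable in polynomial time: list the codewords with $v\cdot\Pi w\ge b/2$ and test their assignments. The margin $b/2$ absorbs rounding. Apply Lemma 4 and put

$$
R=\big\lceil\tfrac12(a^2+c^2)+\log(1+c)+C_0\big\rceil .
$$

If the formula is satisfiable, Lemma 4(c) gives $R_{\rm path}\le R$. Moreover $G\ge(1-\delta)(1+\kappa^2)a$, so

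$$
\tfrac12G^2\ge(1-o(1))(1-\delta)^2(1+\kappa^2)R .
$$

By Lemma 4(b), a sampler with the stated guarantee outputs a point with $g(w)<G$ with probability bounded below by a positive constant. Decoding $\Pi w$ then produces a satisfying assignment, which can be verified. Repeating this a constant number of times puts SAT in RP. ∎

### C.10 Proof of Theorem 1

**Upper bound.** For $s=0$, use Theorem 2 with $\varepsilon=1$, and let $N_0$ be a polynomial bound on its cost. For $s>0$, use Theorem 4 with $n=\log N-O(\log R)$.

**Lower bound.** It suffices to treat two models, since repeating a model changes neither the radii nor the sensitivity.

For $s<s_\kappa$, apply Theorem 5 with $\varepsilon=\frac12$ and with $R-\log(R+1)-C$ in place of $R$. Its number of steps is polynomial in $R$. So some $n=\log N+O(\log R)$ accommodates all $mTN$ queries. The resulting bound, divided by $R$, tends to $(\sqrt{1+\kappa^2}-\kappa\sqrt s)^2$.

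For $s\ge s_\kappa$, apply Lemma 4 with the constant function $g=G=\sqrt{2R}$. The equal-weight averaged sampler shows that $R_{\rm path}\le R$. Part (b) shows that every law has value at least $R-3$. ∎
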